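\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\P{{\sf P}}
\def\R{\mathbb R}
\def\bR{\mathbf R}
\def\Med{\mathrm{Med}}
\def\MAD{\mathrm{MAD}}
\def\PWM{\mathrm{PWM}}
\def\toind{\overset{d}{\longrightarrow}}

\begin{document}

\title{\bf Exact Bahadur--Kiefer laws for the bootstrap median absolute deviation, with an application to the projection depth weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\sc Abstract}\end{center}
For a twice differentiable distribution function, the bootstrap median absolute deviation (MAD) is known to have a Bahadur representation with almost sure remainder $O(n^{-3/4}\log n)$. We determine the exact size of this remainder under a weaker assumption. For independently drawn resamples its order is $(\log n/n)^{3/4}$. We find the constant, all limit points of the normalized remainder, and the second term of its almost sure envelope. The upper bounds hold for arbitrarily dependent resamples. We also obtain the limit distribution of the remainder, and a smoothness condition that is necessary and sufficient for the bootstrap median and MAD to attain the rate. The exact laws carry over to the bootstrap projection depth weighted mean.

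\section{Introduction}

Let $X_1,X_2,\dots$ be independent with distribution function $F$. Write $v=F^{-1}(1/2)$ for the median, and $\xi$ for the median of $|X_1-v|$. Given the data, draw $X_1^*,\dots,X_n^*$ independently from the empirical distribution function $F_n$ of $X_1,\dots,X_n$. Let $F_n^*$ be the empirical distribution function of this resample, $\Med_n^*$ its median, and $\MAD_n^*$ the median of the numbers $|X_i^*-\Med_n^*|$. The following condition is assumed throughout.
\begin{itemize}
\item[(A)] $F$ is differentiable at $x_j=v+j\xi$, $j=-1,0,1$, and the derivatives $f_j=F'(x_j)$ satisfy $f_0>0$ and $g:=f_{-1}+f_1>0$.
\end{itemize}
The Bahadur remainder $R_n^*$ of the bootstrap MAD is defined by
\begin{equation}\label{eq:rep}
\MAD_n^*-\xi=\frac{\frac12-[F_n^*(v+\xi)-F_n^*(v-\xi)]}{g}-\frac{f_1-f_{-1}}{g}\,\frac{\frac12-F_n^*(v)}{f_0}+R_n^*.
\end{equation}

Expansions of this kind go back to \cite{Bah1966}. For a sample quantile, \cite{Kie1967} found the exact order $(\log\log n/n)^{3/4}$ of the remainder, its constant and its limit distribution. \cite{DM1992} derived such results from a functional law of the iterated logarithm, and \cite{AM1997} treated $M$-estimators. Recently \cite{AC2026} found exact constants for directional quantiles, and observed that a Taylor remainder with exponent $3/2$ is the smoothness threshold in that problem. Representations of the sample MAD were given by \cite{HW1985}, \cite{Wel1986} and \cite{MS2009}.

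Less is known for the bootstrap. \cite{Hal1991} obtained exact rates for quantile estimates produced by uniform and importance resampling. \cite{Zuo2015} proved the bound $O(n^{-3/4}\log n)$ for the remainder of a quantile of the resample. The work closest to ours is \cite{LLH2018}. Its main theorem, the best result for the bootstrap MAD that we know of, is that $R_n^*=O(n^{-3/4}\log n)$ almost surely (a.s.) when $F$ is twice differentiable at the three points $x_j$. The second term of \eqref{eq:rep} is printed there with the opposite sign; the equations in that proof give the sign used here.

That theorem does not restrict the joint law of the resamples for different $n$, and neither do our upper bounds. To show that they cannot be improved, we use the usual scheme:
\begin{itemize}
\item[(I)] Given the data, the resamples for different $n$ are independent.
\end{itemize}
Under (I), and with less smoothness than \cite{LLH2018} require, we prove that the limit points of $(n/\log n)^{3/4}R_n^*$ fill an explicit interval $[-C_F,C_F]$, and that
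\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\sqrt{\frac{\log n}{\log\log n}}\left\{\frac{\pm R_n^*}{C_F(\log n/n)^{3/4}}-1\right\}=\frac32\qquad a.s.
\end{equation}
The leading term comes from resampling. It contains a single logarithm, as is familiar for bootstrap means \citep{ALRV2001,CR2003}. The second term comes from the original data. We further prove that the remainders of the median and MAD are both $O((\log n/n)^{3/4})$ a.s.\ if and only if $F(x_j+u)=F(x_j)+f_ju+O(|u|^{3/2})$ for each $j$.

Two ideas are taken from earlier work. As in \cite{DM1992}, we separate the empirical process into a global and a local part and maximize over an ellipsoid. As in \cite{CM1989}, we write $F_n^*$ as a uniform empirical distribution function composed with $F_n$. The main step here is Lemma~\ref{lem:gauss}, which reduces the remainder to finitely many independent normal variables while keeping its dependence on the data.

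We now fix notation. $\P^*$ is probability given the whole data sequence, and $c,C$ are positive constants that may change from line to line. The mass that a distribution function $H$ gives to a set $S$ is $H(S)$. On $\R^2$, $|\cdot|$ is the $\ell^1$ norm. The index $j$ runs over $\{-1,0,1\}$. Put
\begin{gather*}
h_n=(\log n/n)^{1/2},\qquad L_n=\log\log n,\qquad \tau_n=(L_n/\log n)^{1/2},\\
\rho_j(u)=F(x_j+u)-F(x_j)-f_ju,\qquad \omega(h)=\max_j\sup_{|u|\le h}|\rho_j(u)|.
\end{gather*}
As $h\downarrow0$, (A) gives $\omega(h)=o(h)$, and twice differentiability gives $\omega(h)=O(h^2)$. With $\kappa=(f_1-f_{-1})/f_0$, let
\[
a_{-1}=(0,\,1/g)^T,\quad a_0=(-1/f_0,\,\kappa/g)^T,\quad a_1=(0,\,-1/g)^T,\quad
\psi(x)=\sum_j\{\mathbf 1(x\le x_j)-F(x_j)\}a_j,
\]
and set
\[
z_n=\int\psi\,dF_n,\qquad z_n^*=\int\psi\,dF_n^*,\qquad
\hat z_n^*=(\Med_n^*-v,\ \MAD_n^*-\xi)^T,\qquad \bR_n^*=\hat z_n^*-z_n^*.
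\]
By (A), $\xi>0$ and $F(v)=F(x_1)-F(x_{-1})=1/2$. Thus the second coordinate of $\bR_n^*$ is $R_n^*$, and the first is the remainder of the median. The points $x_j$ cut the line into cells of masses $p,\frac12-p,p,\frac12-p$, where $0<p<\frac12$ because $f_0>0$. Hence $\Sigma=\mathrm{cov}\,\psi(X_1)$ is nonsingular.

Let $J_n=[\Med_n^*-\MAD_n^*,\Med_n^*+\MAD_n^*]$, with interior $J_n^\circ$. We use only that the estimators are measurable functions of the resample and that, for a fixed $q\ge1$ and $n>2q$,
\begin{equation}\label{eq:def}
F_n^*(\Med_n^*),\ F_n^*(J_n)\ \ge\ \frac12-\frac qn,\qquad
F_n^*(\Med_n^*-),\ F_n^*(J_n^\circ)\ \le\ \frac12+\frac qn.
\end{equation}
So all results also cover the variants in \cite{LLH2018}, in which the central ranks are shifted by fixed amounts.

Section~\ref{sec:strong} contains the almost sure laws and Section~\ref{sec:weak} the limit distribution. Section~\ref{sec:joint} characterizes the smoothness needed for a given rate. Section~\ref{sec:pwm} treats the projection depth weighted mean, and Section~\ref{sec:end} concludes.

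\section{Exact strong Bahadur representation for the bootstrap MAD}\label{sec:strong}

We need four lemmas. The first two control the original sample, and the other two control the resample. Intervals denoted by $I$ or $I'$ are open on the left and closed on the right, and may be unbounded.

\begin{lemma}\label{lem:max}
Let $H_m$ be the empirical distribution function of the first $m$ terms of an i.i.d.\ sequence with an arbitrary distribution function $H$. There is an absolute constant $c>0$ such that, for every $I$ and $x>0$,
\[
\P\Big(\max_{m\le n}\sup_{I'\subset I}m|H_m(I')-H(I')|>x\Big)\le36\exp\Big\{-\frac{cx^2}{nH(I)+x}\Big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:max}]
Assume $H(I)>0$, and put $N=nH_n(I)$ and $E=\exp\{-x^2/(2nH(I)+2x)\}$. Bernstein's inequality gives $\P(|N-nH(I)|>x)\le2E$. Given $N$, the points in $I$ are a sample from $H$ conditioned on $I$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas1990},
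\[
\P\Big(\sup_{I'\subset I}|nH_n(I')-NH(I')/H(I)|>x\ \Big|\ N\Big)\le2e^{-x^2/(2N)}.
\]
Hence $\P(\sup_{I'\subset I}n|H_n(I')-H(I')|>2x)\le4E$. Partial sums of i.i.d.\ Banach space valued variables satisfy $\P(\max_{m\le n}\|S_m\|>x)\le9\P(\|S_n\|>x/30)$ \citep{Mon1993}. Apply this to finite families of subintervals and pass to the limit.
\end{proof}

Define
\[
\Delta_{nj}(u)=(F_n-F)(x_j+u)-(F_n-F)(x_j),\qquad
\bar\Delta_{nj}(u)=\frac{\Delta_{nj}(h_nu)}{h_n^{3/2}\tau_n},\qquad \bar z_n=\frac{z_n}{h_n\tau_n}.
\]
Let $n_k=\lfloor\exp(k/\log k)\rfloor$, so that $n_{k+1}/n_k-1\sim1/\log k$ and $L_{n_k}\sim\log k$.

\begin{lemma}\label{lem:data}
Each of the following holds almost surely.
\begin{itemize}
\item[(a)] $\|F_n-F\|_\infty=O(h_n\tau_n)$, so that $\bar z_n=O(1)$. Also $\sup\{|F_n(I)-F(I)|:F(I)\le n^{-7/10}\}=o(n^{-5/6})$.
\item[(b)] $\bar\Delta_{nj}=O(1)$ uniformly on compact sets, and $\bar\Delta_{nj}(u_n)-\bar\Delta_{nj}(u)\to0$ for all convergent sequences $u_n\to u$.
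\item[(c)] Fix $\beta\in\R^2$ and reals $b_j,u_j$ with $\sigma^2:=\beta^T\Sigma\beta+\sum_jb_j^2f_j|u_j|>0$. Then $T_n=\beta^T\bar z_n+\sum_jb_j\bar\Delta_{nj}(u_j)$ satisfies
\[
\limsup_{n\to\infty}T_n=\sqrt2\,\sigma,\qquad \max_{n_k\le n\le n_{k+1}}|T_n-T_{n_k}|\to0.
\]
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:data}]
(a) For the first claim, use Lemma~\ref{lem:max} with $I=\R$, $n=n_{k+1}$ and $x=C(n_k\log k)^{1/2}$, and then the Borel--Cantelli lemma. For the second, the quantile transformation lets us take $F$ uniform. Every interval in question then lies in one of the $O(n)$ intervals $(in^{-7/10},(i+2)n^{-7/10}]$. Apply Lemma~\ref{lem:max} to each with $x=n^{1/6}/\log n$. The resulting probabilities are $O(\exp\{-cn^{1/30}/\log^2n\})$.

(b) For rationals $\alpha<\alpha'$, the interval $I=(x_j+\alpha h_{n_k},x_j+\alpha'h_{n_k}]$ has mass at most $(f_j+1)(\alpha'-\alpha)h_{n_k}$ for large $k$. Take $n=n_{k+1}$ and $x=C\{(\alpha'-\alpha)n_kh_{n_k}\log k\}^{1/2}$ in Lemma~\ref{lem:max}. For a suitable $C$ depending only on $f_j$, the bound is $O(k^{-2})$. On the block $n_k\le n\le n_{k+1}$, the ratios $n/n_k$, $h_n/h_{n_k}$ and $L_n/\log k$ tend uniformly to one. So, almost surely, the oscillation of $\bar\Delta_{nj}$ on any compact subset of $(\alpha,\alpha')$ has upper limit at most $C(\alpha'-\alpha)^{1/2}$. Since $\bar\Delta_{nj}(0)=0$, both claims follow.

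(c) We have $T_n=(nL_n)^{-1/2}\sum_{i\le n}\phi_n(X_i)$, where $\phi_n$ is the centered version of
\[
\beta^T\psi(x)+h_n^{-1/2}\sum_jb_j\{\mathbf 1(x\le x_j+h_nu_j)-\mathbf 1(x\le x_j)\}.
\]
The covariances between different terms are $O(h_n^{1/2})$, so $\mathrm{var}\,\phi_n(X_1)\to\sigma^2$. Also $\|\phi_n\|_\infty(L_n/n)^{1/2}\to0$. Under these two conditions, Kolmogorov's exponential bounds \citep[Theorem 5.2.2]{Sto1974} give, for $t>0$ and $m\sim n$,
\begin{equation}\label{eq:kol}
\P\Big(\sum_{i\le m}\phi_n(X_i)>t\sqrt{nL_n}\Big)=(\log n)^{-t^2/(2\sigma^2)+o(1)}.
\end{equation}
If instead $m=o(n)$, then Lemma~\ref{lem:max}, applied to each term of $\phi_n$, gives for every $\epsilon>0$
\begin{equation}\label{eq:short}
\P\Big(\max_{l\le m}\Big|\sum_{i\le l}\phi_n(X_i)\Big|>\epsilon\sqrt{nL_n}\Big)=O((\log n)^{-2}).
\end{equation}
By (a) and (b), $T_n=(n_kL_{n_k})^{-1/2}\sum_{i\le n}\phi_{n_k}(X_i)+o(1)$ uniformly on the $k$th block. The second claim now follows from \eqref{eq:short}. Together with \eqref{eq:kol} along $n_k$, it gives $\limsup T_n\le\sqrt2\sigma$.

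For the reverse inequality let $m_k=k^k$ and $0<t<\sqrt2\sigma$. The sums $\sum_{m_{k-1}<i\le m_k}\phi_{m_k}(X_i)$ are independent, so by \eqref{eq:kol} they exceed $t(m_kL_{m_k})^{1/2}$ infinitely often. By \eqref{eq:short}, the terms with $i\le m_{k-1}$ contribute $o(1)$ to $T_{m_k}$ almost surely.
\end{proof}

For $z=(s,t)^T$ write $\ell_j(z)=s+jt$. Direct calculation shows that if $z=\sum_je_ja_j$, then
\begin{equation}\label{eq:id}
e_0+f_0\ell_0(z)=0,\qquad e_1+f_1\ell_1(z)=e_{-1}+f_{-1}\ell_{-1}(z).
\end{equation}
The next lemma is deterministic, and it is unaffected by ties in the resample.

\begin{lemma}\label{lem:inv}
Let $K=3/f_0+(4+3|\kappa|)/g$, $z=\sum_je_ja_j$ and $\epsilon\ge q/n$. Suppose that for each $j$
\[
|F_n^*(x_j+u)-F(x_j)-e_j-f_ju|\le\epsilon\quad\text{whenever }|u-\ell_j(z)|\le K\epsilon.
\]
Then $|\hat z_n^*-z|\le K\epsilon$. The bound on the first coordinate uses only the hypothesis for $j=0$.
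\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Write $z=(s,t)^T$. By \eqref{eq:id}, $F_n^*(v+s\pm3\epsilon/f_0)$ is within $\epsilon$ of $\frac12\pm3\epsilon$. Hence \eqref{eq:def} forces $\Med_n^*=v+s+d$ with $|d|\le3\epsilon/f_0$. Let $y_\pm=\xi+t\pm(4+3|\kappa|)\epsilon/g$. By \eqref{eq:id} again, $F_n^*(\Med_n^*+y_\pm)-F_n^*(\Med_n^*-y_\pm)$ is within $2\epsilon$ of
\[
\tfrac12+\kappa f_0d\pm(4+3|\kappa|)\epsilon.
\]
It is therefore at least $\frac12+2\epsilon$ for $y_+$ and at most $\frac12-2\epsilon$ for $y_-$. Now \eqref{eq:def} gives $y_-\le\MAD_n^*\le y_+$.
\end{proof}

Given the data, we may generate the $n$th resample as $F_n^{-1}(U_i)$ with independent uniform $U_i$. Then $F_n^*=\Gamma_n\circ F_n$, where $\Gamma_n$ is the empirical distribution function of the $U_i$. By \cite{KMT1975}, the $U_i$ can be constructed together with a Brownian bridge $B$, independently of the data, so that
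\begin{equation}\label{eq:kmt}
\P^*\big(\|F_n^*-F_n-n^{-1/2}B\circ F_n\|_\infty>C\log n/n\big)\le n^{-3}.
\end{equation}
We use this construction only to compute probabilities for one $n$ at a time. It therefore places no restriction on the joint law of the resamples.

\begin{lemma}\label{lem:gauss}
Suppose $\omega(h)=O(h^{3/2})$, and let $d_n=n^{-3/4}\log^2n$. There is a constant $M$ with the following property. For almost every data sequence and all large $n$, the $n$th resample can be constructed together with $Z\sim N(0,\Sigma)$ and standard normal $\zeta_{-1},\zeta_0,\zeta_1$, these four being independent under $\P^*$, so that outside an event of $\P^*$-probability at most $n^{-2}$ the vector $y=z_n+n^{-1/2}Z$ satisfies $|y|\le Mh_n$, $|z_n^*-y|\le d_n$ and
\[
\Big|\bR_n^*-\sum_j\Big\{\Delta_{nj}(\ell_j(y))+\sqrt{f_j|\ell_j(y)|/n}\ \zeta_j\Big\}a_j\Big|\le K\{\omega(|y|+d_n)+n^{-5/6}\}.
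\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Fix data satisfying Lemma~\ref{lem:data}(a) and (b). Enlarging the space, write $B(u)=W(u)-uW(1)$ with $W$ a Wiener process. Put $p_j=F_n(x_j)$ and $\delta=n^{-1/2}\log n$. For large $n$, the three windows $[p_j-\delta,p_j+\delta]$ are disjoint subsets of $(0,1)$, and $|p_j-F(x_j)|\le\delta$.

Let $W_j(u)=W(p_j+u)-W(p_j)$ for $|u|\le\delta$, and extend each $W_j$ to a two-sided Wiener process with fresh independent increments. Let $\widetilde W$ be obtained from $W$ by replacing its increments inside the windows with those of another independent Wiener process. Then $\widetilde W,W_{-1},W_0,W_1$ are independent. With $\widetilde B(u)=\widetilde W(u)-u\widetilde W(1)$, define
\[
Z=\sum_j\widetilde B(F(x_j))a_j,\qquad u_j=\ell_j(y),\qquad \zeta_j=W_j(f_ju_j)/\sqrt{f_j|u_j|},
\]
taking $\zeta_j=W_j(1)$ if $f_ju_j=0$. Conditioning on $\widetilde W$ shows that these variables have the stated joint law.

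The reflection principle and a union bound over the grid $\{i/n\}$ show that, outside an event of probability $n^{-3}$,
\begin{equation}\label{eq:mod}
|W(u)-W(u')|+|\widetilde W(u)-\widetilde W(u')|\le C\{(|u-u'|+1/n)\log n\}^{1/2}\quad\text{for all }u,u'\in[0,1].
\end{equation}
Work on the event where \eqref{eq:mod} holds and the error in \eqref{eq:kmt} is at most $C\log n/n$. All estimates below are uniform on this event. Since $z_n=o(h_n)$, we have $|y|\le Mh_n$ for a constant $M$. Moreover $\|W-\widetilde W\|_\infty=O(\sqrt{\delta\log n})$, so $B(p_j)-\widetilde B(F(x_j))=O(n^{-1/4}\log n)$. Hence
\begin{equation}\label{eq:zy}
z_n^*-y=O(n^{-3/4}\log n)=o(d_n).
\end{equation}

Let $|u-u_j|\le d_n$. Then $\rho_j(u)$ and $\Delta_{nj}(u)$ are $O(h_n^{3/2})$. This has two consequences. First, the $F$-mass between $x_j+u$ and $x_j+u_j$ is $O(d_n)$, so $\Delta_{nj}(u)=\Delta_{nj}(u_j)+o(n^{-5/6})$ by Lemma~\ref{lem:data}(a). Second, $F_n(x_j+u)=p_j+f_ju_j+O(d_n)$. As $|f_ju_j|\le\delta$, \eqref{eq:mod} gives
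\[
B(F_n(x_j+u))-B(p_j)=W_j(f_ju_j)+O(\sqrt{d_n\log n}).
\]
Since $(d_n\log n/n)^{1/2}=o(n^{-5/6})$, we obtain
\[
F_n^*(x_j+u)=F(x_j)+e_j+f_ju+\rho_j(u)+o(n^{-5/6}),
\]
where $e_j=F_n^*(x_j)-F(x_j)+\Delta_{nj}(u_j)+n^{-1/2}W_j(f_ju_j)$.

Put $z=\sum_je_ja_j$ and $\epsilon=\omega(|y|+d_n)+n^{-5/6}$. Both $|z-z_n^*|$ and $\epsilon$ are $O(h_n^{3/2})=o(d_n)$. By \eqref{eq:zy}, the condition $|u-\ell_j(z)|\le K\epsilon$ therefore implies $|u-u_j|\le d_n$ for large $n$. Lemma~\ref{lem:inv} gives $|\hat z_n^*-z|\le K\epsilon$, which is the assertion.
\end{proof}

We can now treat any linear combination of the two remainders. For $\lambda\in\R^2\setminus\{0\}$ let
\[
V_\lambda(z)=\sum_j(\lambda^Ta_j)^2f_j|\ell_j(z)|,\qquad
\Lambda_\lambda=\max_{z^T\Sigma^{-1}z\le1}V_\lambda(z),\qquad
C_\lambda=2^{5/4}3^{-3/4}\Lambda_\lambda^{1/2}.
\]
The identity $\sum_jf_j\ell_j(z)a_j=-z$ shows that $V_\lambda(z)>0$ whenever $\lambda^Tz\ne0$. In particular $C_\lambda>0$.

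\begin{theorem}\label{th:gen}
Let $\lambda\ne0$ and $S_n=(n/\log n)^{3/4}\lambda^T\bR_n^*$.
\begin{itemize}
\item[(a)] If $\omega(h)=o(h^{3/2})$, then $\limsup|S_n|\le C_\lambda$ a.s. Under (I), the set of limit points of $S_n$ is a.s.\ $[-C_\lambda,C_\lambda]$.
\item[(b)] If $\omega(h)=O(h^{3/2}|\log h|^{-1/2})$, then for either sign
\[
\limsup_{n\to\infty}\tau_n^{-1}(\pm S_n-C_\lambda)\le\tfrac32C_\lambda\qquad a.s.,
\]
with equality under (I).
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:gen}]
We argue given the data, outside a null set. Write $b_j=\lambda^Ta_j$, $\langle z,z'\rangle=z^T\Sigma^{-1}z'$ and $\|z\|^2=\langle z,z\rangle$. For $\theta=(z,\zeta)\in\R^3$ put $\|\theta\|^2=\|z\|^2+\zeta^2$ and
\[
\Phi(\theta)=\zeta\sqrt{V_\lambda(z)},\qquad
\Phi_n(\theta)=\Phi(z+\tau_n\bar z_n,\zeta)+\tau_n\sum_jb_j\bar\Delta_{nj}(\ell_j(z+\tau_n\bar z_n)).
\]
By Lemma~\ref{lem:data}, $\Phi_n\to\Phi$ uniformly on compact sets.

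In Lemma~\ref{lem:gauss} we have $\sum_jb_j\sqrt{f_j|\ell_j(y)|}\,\zeta_j=\sqrt{V_\lambda(y)}\,\zeta$, with $\zeta$ standard normal and independent of $Z$. Put $\Theta_n=(Z,\zeta)/\sqrt{\log n}$. Since $y=h_n(Z/\sqrt{\log n}+\tau_n\bar z_n)$, that lemma gives
\begin{equation}\label{eq:red}
\P^*(|S_n-\Phi_n(\Theta_n)|>\epsilon_n)\le n^{-2},\qquad \epsilon_n=Ch_n^{-3/2}\{\omega(2Mh_n)+n^{-5/6}\}.
\end{equation}
Here $\epsilon_n\to0$ in case (a), and $\epsilon_n=o(\tau_n)$ in case (b).

Let $\mathcal E=\{\theta:\|\theta\|^2\le2\}$. The vector $(Z,\zeta)$ is standard Gaussian for the norm $\|\cdot\|$. Therefore, for large $n$,
\begin{align}
\P^*(\|\Theta_n\|^2>2+6\tau_n^2)&\le Cn^{-1}(\log n)^{-5/2},\label{eq:g1}\\
\P^*(\|\Theta_n-\theta\|\le3/\sqrt{\log n})&\ge cn^{-1}e^{\sqrt{2\log n}}\qquad(\theta\in\mathcal E).\label{eq:g2}
\end{align}
The first bound is the $\chi^2_3$ tail at $2\log n+6L_n$. For the second, the ball of radius $3$ about $\sqrt{\log n}\,\theta$ contains a unit ball on which the norm is at most $\sqrt{2\log n}-1$; integrate the density over that ball.

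The maximum of $\Phi$ on $\mathcal E$ is the maximum of $\zeta(\Lambda_\lambda\|z\|)^{1/2}$, namely $C_\lambda$. Every maximizer $\theta^\circ=(z^\circ,\zeta^\circ)$ has
\begin{equation}\label{eq:max}
\|z^\circ\|^2=\tfrac23,\qquad (\zeta^\circ)^2=\tfrac43,\qquad V_\lambda(z^\circ)=\Lambda_\lambda\|z^\circ\|=\tfrac34C_\lambda^2.
\end{equation}
Since $\Phi$ is continuous and odd in $\zeta$, $\Phi(\mathcal E)=[-C_\lambda,C_\lambda]$.

(a) Let $\eta>0$. By \eqref{eq:red} and \eqref{eq:g1}, $\sum_n\P^*(|S_n|>C_\lambda+\eta)<\infty$. By \eqref{eq:red} and \eqref{eq:g2}, $\sum_n\P^*(|S_n-\Phi(\theta)|<\eta)=\infty$ for every $\theta\in\mathcal E$. Apply the two Borel--Cantelli lemmas, using rational $\eta$ and a countable dense set of $\theta$.

(b) Replacing $\lambda$ by $-\lambda$, it suffices to treat the plus sign. The function $V_\lambda$ is the maximum of the linear forms $\sum_j\pm b_j^2f_j\ell_j$, each of norm at most $\Lambda_\lambda$. By \eqref{eq:max} and the equality case of the Cauchy--Schwarz inequality, any of these forms that attains $V_\lambda(z^\circ)$ at $z^\circ$ equals $\frac32V_\lambda(z^\circ)\langle z^\circ,\cdot\rangle$. So there are finitely many maximizers, and near each one $V_\lambda$ is linear and positive. In particular $\Phi$ is smooth near $\theta^\circ$, and its gradient in $z$ at $\theta^\circ$ is $\beta=\frac34C_\lambda\Sigma^{-1}z^\circ$. By Lemma~\ref{lem:data}(a) and (b), for every sequence $\theta_n\to\theta^\circ$,
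\begin{equation}\label{eq:exp}
\Phi_n(\theta_n)=\Phi(\theta_n)+\tau_n\{T_n+o(1)\},\qquad T_n=\beta^T\bar z_n+\sum_jb_j\bar\Delta_{nj}(\ell_j(z^\circ)).
\end{equation}
Lemma~\ref{lem:data}(c) applies at each maximizer, with
\[
\sigma^2=\tfrac9{16}C_\lambda^2\|z^\circ\|^2+V_\lambda(z^\circ)=\tfrac98C_\lambda^2.
\]
Hence $\limsup T_n=\frac32C_\lambda$.

Fix $\eta>0$. We claim that, for large $n$,
\[
\Phi_n(\theta)\le C_\lambda+\tau_n(\tfrac32C_\lambda+\eta)\quad\text{whenever }\|\theta\|^2\le2+6\tau_n^2.
\]
Otherwise a subsequence of violating points $\theta_n$ converges to a point of $\mathcal E$, which must be a maximizer because $\Phi_n\to\Phi$. By homogeneity $\Phi(\theta_n)\le C_\lambda(1+3\tau_n^2)^{3/4}=C_\lambda+o(\tau_n)$, and \eqref{eq:exp} gives a contradiction. The claim, \eqref{eq:red}, \eqref{eq:g1} and the first Borel--Cantelli lemma prove the upper bound.

For the lower bound fix one maximizer $\theta^\circ$. By Lemma~\ref{lem:data}(c), there are infinitely many blocks $n_k\le n<n_{k+1}$ throughout which $T_n>\frac32C_\lambda-\eta$. On the ball $\|\theta-\theta^\circ\|\le3/\sqrt{\log n}$ we have $\Phi(\theta)=C_\lambda+o(\tau_n)$ uniformly. So for large $n$ in those blocks, \eqref{eq:red}, \eqref{eq:g2} and \eqref{eq:exp} yield
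\[
\P^*\big(S_n>C_\lambda+\tau_n(\tfrac32C_\lambda-2\eta)\big)\ge cn^{-1}e^{\sqrt{2\log n}}.
\]
The sum of the right side over the $k$th block is at least $c\,e^{\sqrt{2\log n_k}}/\log k$, which tends to infinity. Under (I), the second Borel--Cantelli lemma completes the proof.
\end{proof}

The choice $\lambda=(0,1)^T$ gives our main result. For this $\lambda$, the function $V_\lambda$ is
\[
V(s,t)=g^{-2}\{f_{-1}|s-t|+\kappa^2f_0|s|+f_1|s+t|\}.
\]

\begin{theorem}\label{th:mad}
Suppose $\omega(h)=o(h^{3/2})$. Let
\[
C_F=\frac{2^{5/4}}{3^{3/4}g}\max_\gamma(\gamma^T\Sigma\gamma)^{1/4},
\]
where $\gamma$ runs over the vectors $(\kappa^2f_0+\varepsilon f_1+\varepsilon'f_{-1},\ \varepsilon f_1-\varepsilon'f_{-1})^T$ with $\varepsilon,\varepsilon'\in\{-1,1\}$. Then
\[
\limsup_{n\to\infty}\ (n/\log n)^{3/4}|R_n^*|\le C_F\qquad a.s.
\]
Under (I), the set of limit points of $(n/\log n)^{3/4}R_n^*$ is a.s.\ $[-C_F,C_F]$.

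If $\omega(h)=O(h^{3/2}|\log h|^{-1/2})$, in particular if $F$ is twice differentiable at $v$ and $v\pm\xi$, then \eqref{eq:main} holds under (I). Without (I), it holds with ``$\le$'' in place of ``$=$''.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:mad}]
We have $V(z)=g^{-2}\max_\gamma|\gamma^Tz|$. The maximum of $|\gamma^Tz|$ subject to $z^T\Sigma^{-1}z\le1$ is $(\gamma^T\Sigma\gamma)^{1/2}$. Thus $C_\lambda=C_F$ for $\lambda=(0,1)^T$, and Theorem~\ref{th:gen} applies.
\end{proof}

\begin{remark}\rm
If $f_1=f_{-1}$, the diagonal entries of $\Sigma$ are $1/(4f_0^2)$ and $1/(4g^2)$, and
\[
C_F=(2/3)^{3/4}\{g\min(f_0,g)\}^{-1/2}.
\]
For the standard normal law $f_0<g$ and $C_F\approx1.465$. The density at the median thus enters the constant, although the median term in \eqref{eq:rep} vanishes.
\end{remark}

\begin{remark}\rm
One may also center at the median and MAD of the original sample. By Lemma~\ref{lem:data}(b), $\Delta_{nj}(u)=o(h_n^{3/2}\tau_n)$ uniformly for $|u|\le h_n\sqrt{\tau_n}$. Lemma~\ref{lem:inv}, applied to $F_n$, then shows that the remainder $\bR_n$ of the original sample is $O(\omega(h_n))+o(h_n^{3/2}\tau_n)$ a.s. So Theorems~\ref{th:gen} and~\ref{th:mad} hold unchanged for $\bR_n^*-\bR_n$.
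\end{remark}

\section{Exact weak Bahadur representation for the bootstrap MAD}\label{sec:weak}

The weak representation of \cite{LLH2018} has remainder $o_p(n^{-1/2})$. Under the condition of Theorem~\ref{th:gen}(a), the exact order is $n^{-3/4}$. We first describe the data on this scale.

\begin{lemma}\label{lem:loc}
The vector $\sqrt nz_n$ and the processes $u\mapsto n^{3/4}\Delta_{nj}(u/\sqrt n)$ converge jointly in distribution, for the uniform norm on compact sets, to $Z'$ and $u\mapsto W_j'(f_ju)$. Here $Z'\sim N(0,\Sigma)$, the $W_j'$ are two-sided Wiener processes, and all four are independent.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:loc}]
Each coordinate is a sum of $n$ centered i.i.d.\ terms of size $O(n^{-1/4})$. By (A), the covariances converge to those of the stated limit. Lindeberg's theorem gives finite-dimensional convergence. Next cover a compact interval by $O(1/\eta)$ intervals of length $2\eta$, spaced $\eta$ apart, and apply Lemma~\ref{lem:max} with $x=\epsilon n^{1/4}$. The probability of an increment larger than $\epsilon$ over a distance less than $\eta$ then has upper limit at most $C\eta^{-1}e^{-c\epsilon^2/\eta}$. This tends to zero with $\eta$, which proves asymptotic equicontinuity.
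\end{proof}

\begin{theorem}\label{th:weak}
Suppose $\omega(h)=o(h^{3/2})$. Let $Y\sim N(0,2\Sigma)$ and standard normal $\zeta,\zeta_{-1},\zeta_0,\zeta_1$ be independent. Then, unconditionally,
\[
\big(\sqrt n\,\hat z_n^*,\ n^{3/4}\bR_n^*\big)\toind\Big(Y,\ \sum_j\sqrt{2f_j|\ell_j(Y)|}\,\zeta_ja_j\Big).
\]
In particular, $n^{3/4}R_n^*\toind\zeta\sqrt{2V(Y)}$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:weak}]
The construction in Lemma~\ref{lem:gauss} is measurable in the data. When the windows are not disjoint subsets of $(0,1)$, draw $Z$ and the $\zeta_j$ independently of everything else. Their conditional law never depends on the data, so they are independent of the data. By dominated convergence, the conclusions of Lemma~\ref{lem:gauss} hold with unconditional probability tending to one. Since $y=O_p(n^{-1/2})$, its error bound is $o_p(n^{-3/4})$.

By Lemma~\ref{lem:loc} and the continuous mapping theorem, $(\sqrt nz_n^*,n^{3/4}\bR_n^*)$ converges in distribution to
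\[
\Big(Y,\ \sum_j\Big\{W_j'(f_j\ell_j(Y))+\sqrt{f_j|\ell_j(Y)|}\,\zeta_j\Big\}a_j\Big),\qquad Y=Z'+Z.
\]
Given $Y$, the terms in braces are independent centered normal variables with variances $2f_j|\ell_j(Y)|$. Finally, $\sqrt n(\hat z_n^*-z_n^*)=o_p(1)$.
\end{proof}

\section{Necessary and sufficient smoothness for the bootstrap median and MAD}\label{sec:joint}

In this section no smoothness beyond (A) is assumed. The converse rests on the fact that independent resamples visit every part of a ball whose radius is of order $h_n$. Any departure of $F$ from linearity on that scale is then seen in the remainder.

\begin{lemma}\label{lem:net}
(a) Almost surely, $\|F_n^*-F\|_\infty\le2h_n$ for large $n$, and for every $M$
\[
\sup_{|u|\le Mh_n}|F_n^*(x_j+u)-F_n^*(x_j)-f_ju-\rho_j(u)|=O(h_n^{3/2}).
\]
(b) Under (I), there is $\eta>0$ such that almost surely, for all large $n$, every $z$ with $|z|\le\eta h_n$ is within $2n^{-3/4}$ of some $z_m^*$ with $n\le m\le2n$.
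\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:net}]
(a) The Dvoretzky--Kiefer--Wolfowitz inequality gives $\P^*(\|F_n^*-F_n\|_\infty>h_n)\le2n^{-2}$. For $I=(x_j-Mh_n,x_j+Mh_n]$, Lemma~\ref{lem:data}(b) gives $F_n(I)=O(h_n)$. Lemma~\ref{lem:max} with $H=F_n$ and $x=Cnh_n^{3/2}$ then has a summable bound if $C$ is large. Apply the Borel--Cantelli lemma, and use Lemma~\ref{lem:data}(a) and (b) to pass from $F_n$ to $F$.

(b) Fix the data and let $n\le m\le2n$. By \eqref{eq:kmt}, outside an event of probability $n^{-3}$, $z_m^*$ is within $O(\log n/n)$ of a Gaussian vector with mean $z_m=o(h_n)$ and covariance $(\Sigma+o(1))/m$. For large $n$, its density on $\{|z|\le3\eta h_n\}$ is at least $cn^{1-C\eta^2}$, where $c,C$ depend only on $\Sigma$. Choose $\eta$ with $C\eta^2<1/4$. Uniformly for $|z|\le2\eta h_n$ and large $n$,
\[
\P^*(|z_m^*-z|\le n^{-3/4})\ge cn^{-1/2-C\eta^2}-n^{-3}\ge n^{-3/4}.
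\]
At most $n$ points of the grid $n^{-3/4}\mathbb Z^2$ satisfy $|z|\le2\eta h_n$. By (I), the probability that one of them is farther than $n^{-3/4}$ from all of $z_n^*,\dots,z_{2n}^*$ is at most $n\exp(-n^{1/4})$. This is summable.
\end{proof}

\begin{theorem}\label{th:iff}
Let $r$ be nondecreasing near zero, with $h^{3/2}\le r(h)=o(h)$ and $r(2h)=O(r(h))$ as $h\downarrow0$.
\begin{itemize}
\item[(a)] If $\omega(h)=O(r(h))$, then $\bR_n^*=O(r(h_n))$ a.s.
\item[(b)] Under (I), if $\bR_n^*=O(r(h_n))$ with positive probability, then $\omega(h)=O(r(h))$.
\item[(c)] Under (I), suppose $\rho_0(u)=O(r(|u|))$. Then the MAD remainder satisfies $R_n^*=O(r(h_n))$ a.s.\ if and only if $\rho_{-1}(u)$ and $\rho_1(u)$ are both $O(r(|u|))$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:iff}]
(a) By Lemma~\ref{lem:net}(a), there is a constant $M$ with $|z_n^*|\le Mh_n/2$ for large $n$. Apply Lemma~\ref{lem:inv} with $e_j=F_n^*(x_j)-F(x_j)$ and $\epsilon=\omega(Mh_n)+Ch_n^{3/2}=o(h_n)$. This gives, under (A) alone,
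\begin{equation}\label{eq:gen}
\bR_n^*=O\big(h_n^{3/2}+\omega(Mh_n)\big)\qquad a.s.,
\end{equation}
and (a) follows.

(b) Fix an outcome at which $\bR_n^*=O(r(h_n))$ and Lemma~\ref{lem:net} holds, and write $r_n=r(h_n)$. There is $A>0$ such that, for large $n$ and every $|z'|\le\eta h_n$, some $m\in[n,2n]$ has both $z_m^*$ and $\hat z_m^*$ within $Ar_n$ of $z'$.

Let $z=(s,t)^T$ with $|z|\le\eta h_n/2$. Take for $z'$ any of the four points $(s\pm2Ar_n,t)^T$ and $(s,t\pm2Ar_n)^T$, which is allowed since $r_n=o(h_n)$, and choose $m$ accordingly. Then $z_m^*=z+O(r_n)$. Lemma~\ref{lem:net}(a), and \eqref{eq:id} applied to $z_m^*$, give uniformly in $z$
\begin{align*}
F_m^*(v+s)&=\tfrac12+\rho_0(s)+O(r_n),\\
F_m^*(I_z)&=\tfrac12+\rho_1(s+t)-\rho_{-1}(s-t)+O(r_n),
\end{align*}
where $I_z=(x_{-1}+s-t,\ x_1+s+t]$.

The first two choices of $z'$ put $\Med_m^*$ strictly on opposite sides of $v+s$. By \eqref{eq:def} they bound $\rho_0(s)$ from above and from below, so $\rho_0(s)=O(r_n)$. The choice $(s,t-2Ar_n)^T$ gives $J_m\subset I_z$, and the choice $(s,t+2Ar_n)^T$ gives $I_z\subset J_m^\circ$. By \eqref{eq:def} again,
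\[
\rho_1(s+t)-\rho_{-1}(s-t)=O(r_n).
\]
Taking $s=t=u/2$ and then $s=-t=u/2$ bounds $\rho_1(u)$ and $\rho_{-1}(u)$ separately. Hence $\omega(\eta h_n/2)=O(r(h_n))$. Since $h_{n+1}/h_n\to1$, monotonicity and the doubling property of $r$ give $\omega(h)=O(r(h))$.

(c) The proof of (a), using only $j=0$, shows that the first coordinate of $\bR_n^*$ is $O(r(h_n))$ a.s. The claim then follows from (a) and (b).
\end{proof}

With $r(h)=h^{3/2}$, this is the characterization stated in the introduction. With $r(h)=h^{3/2}|\log h|^{1/4}$, it identifies exactly the distributions satisfying (A) for which both remainders obey the earlier bound $O(n^{-3/4}\log n)$.

\section{An application: strong representation of the bootstrap projection depth weighted mean}\label{sec:pwm}

Let $w$ be a weight function on $[0,1]$. For $z=(s,t)^T$ near zero put
\[
w_z(x)=w\Big(\frac{\xi+t}{\xi+t+|x-v-s|}\Big),\qquad D=\int w_0\,dF.
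\]
The projection depth weighted mean \citep{ZCH2004} and its bootstrap version are
\[
\mu=\frac1D\int xw_0(x)\,dF(x),\qquad
\PWM_n^*=\frac{\int xw_{\hat z_n^*}(x)\,dF_n^*(x)}{\int w_{\hat z_n^*}(x)\,dF_n^*(x)}.
\]
For continuously differentiable $w$, \cite{LLH2018} give a representation with remainder $o_p(n^{-1/2})$. One more derivative yields a strong representation, with no moment condition on $F$.

\begin{theorem}\label{th:pwm}
Let $w\in C^2[0,1]$, $w(0)=0$ and $D>0$. Put
\[
\lambda=\frac1D\int\frac{x-\mu}{(\xi+|x-v|)^2}\,w'\Big(\frac{\xi}{\xi+|x-v|}\Big)
\begin{pmatrix}\xi\,\mathrm{sign}(x-v)\\|x-v|\end{pmatrix}dF(x),
\]
and define $Q_n^*$ by
\[
\PWM_n^*-\mu=\frac1n\sum_{i=1}^n\Big\{\frac{(X_i^*-\mu)w_0(X_i^*)}{D}+\lambda^T\psi(X_i^*)\Big\}+Q_n^*.
\]
Then $Q_n^*=\lambda^T\bR_n^*+O(\log n/n)$ a.s. If $\lambda\ne0$, Theorem~\ref{th:gen} therefore holds with $Q_n^*$ in place of $\lambda^T\bR_n^*$. If also $\omega(h)=o(h^{3/2})$, then $n^{3/4}Q_n^*\toind\zeta\sqrt{2V_\lambda(Y)}$.
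\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:pwm}]
Let $\varphi(y)=w(1/(1+|y|))$ and $\chi(y)=y\varphi(y)$. Both are bounded and continuous, since $w(0)=0$. For $y>0$ and $d=1/(1+y)$,
\begin{align*}
\varphi'(y)&=-d^2w'(d),&\varphi''(y)&=2d^3w'(d)+d^4w''(d),\\
\chi'(y)&=w(d)-d(1-d)w'(d),&\chi''(y)&=-2d^3w'(d)+d^3(1-d)w''(d).
\end{align*}
Note that $w(d)-dw'(d)=O(d^2)$. By symmetry, for $i=1,2$ the $i$th derivatives of $\varphi$ and $\chi$ are $O((1+|y|)^{-i-1})$ for all $y\ne0$.

Put $k_z(x)=(x-\mu)w_z(x)$. With $y=(x-v-s)/(\xi+t)$,
\[
w_z(x)=\varphi(y),\qquad k_z(x)=(v+s-\mu)\varphi(y)+(\xi+t)\chi(y).
\]
So for small $|z|$ and $x\ne v+s$, the first two $z$-derivatives of $k_z(x)$ are bounded, while $\partial_xk_z(x)$ and $\partial_z\partial_xk_z(x)$ are $O((1+|x|)^{-2})$. The same is true of $w_z$.

Let $S$ be the closed interval between $v$ and $v+s$. Its length and its $F$-mass are $O(|z|)$, and $F(\{v\})=0$. For $x\notin S$, Taylor's formula applies along the segment from $0$ to $z$. On $S$ we use only the bounds on first derivatives. Since $\int k_0\,dF=0$ and $\int\partial_zk_z|_{z=0}\,dF=D\lambda$, this gives
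\[
\int k_z\,dF=D\lambda^Tz+O(|z|^2),\qquad \int|\partial_x(k_z-k_0)|\,dx=O(|z|).
\]

By Lemma~\ref{lem:net}(a) and \eqref{eq:gen}, both $\|F_n^*-F\|_\infty$ and $\hat z_n^*$ are $O(h_n)$ a.s. Integration by parts then yields $\int(k_{\hat z_n^*}-k_0)\,d(F_n^*-F)=O(h_n^2)$, $\int k_0\,dF_n^*=O(h_n)$ and $\int w_{\hat z_n^*}\,dF_n^*=D+O(h_n)$. Consequently
\[
\PWM_n^*-\mu=\frac{\int k_0\,dF_n^*+D\lambda^T\hat z_n^*+O(h_n^2)}{D+O(h_n)}
=\frac1D\int k_0\,dF_n^*+\lambda^Tz_n^*+\lambda^T\bR_n^*+O(h_n^2).
\]
This is the first assertion. The others follow from Theorems~\ref{th:gen} and~\ref{th:weak}, because $h_n^2=o(n^{-3/4})$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For independent resamples, we have found the order, the constant and the second-order term of the almost sure Bahadur remainder of the bootstrap MAD. We have also found its limit distribution, and the exact smoothness needed for the joint representation with the median. Among all joint constructions of the resamples, independence gives the largest almost sure envelope. We have not determined the envelope for particular dependent constructions. Nor do we treat the multivariate projection depth, for which the representation would have to be uniform over directions.

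\end{document}
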